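# Recovering the Causal Graphs in a Mixture of Arbitrarily Many Gaussian DAGs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study populations in which every individual follows its own linear Gaussian causal model and contributes one unlabeled sample. Graphs, causal orders, edge weights, intercepts and noise variances may all vary, and there may be infinitely many distinct models. The population distribution of the parameters is then not identifiable. We prove that the population distribution of the causal structures is. If the parameters are bounded and each model satisfies a local form of strong faithfulness, the pooled distribution determines the prevalence of every Markov equivalence class and the distribution of the data within it. The recovery is Hölder stable, with constants that do not depend on the number of components. For sparse graphs on $n$ variables, we obtain a polynomial-time algorithm that estimates the prevalence of every adjacency and v-structure to accuracy $\varepsilon$ from $\mathrm{poly}(1/\varepsilon)\log n$ samples. Counterexamples show that ordinary faithfulness does not suffice and that boundedness cannot be dropped.

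## 1 INTRODUCTION

Causal relations among a set of variables are commonly described by a *directed acyclic graph* (DAG). When all samples come from one causal model that is *faithful* to its DAG, conditional independence tests recover the DAG up to *Markov equivalence* (Spirtes et al., 2000).

Many data sets do not come from one model. Tumors of different subtypes have different regulatory networks, and tumors of the same subtype differ in the strengths of their regulatory effects. Typically the subtypes are unlabeled, their number is unknown, and each patient is measured once. One would like to know which causal graphs occur in such a population, how common each is, and which sample belongs to which.

Saeed, Panigrahi and Uhler (2020) described the conditional independence relations of a mixture of DAGs. Under an ordering condition called poset compatibility, they showed that the FCI algorithm recovers the equivalence class of a *union graph*. Their method does not use the number of components, but its output does not separate the component DAGs. It also joins any two variables whose mechanisms vary, whether or not they are adjacent in any component. Methods that do separate the components first identify their parameters, and therefore need the number of components to be small.

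In this work, we show that Gaussian components can be separated by causal structure even when their parameters cannot be identified. Our contributions are the following:

- We prove that, under boundedness and local strong faithfulness, the pooled distribution determines the subpopulation belonging to each Markov equivalence class (Theorem 3.2). No bound on the number of components, common ordering, or shared mechanism is required. More generally, we recover the distribution of the outputs that a constraint-based algorithm would give if it could be run on each individual's own model (Theorem 3.4).
- We give polynomial-time algorithms for the prevalence of all adjacencies and v-structures, with guarantees independent of the number of components (Theorem 4.2). When the union of the moral graphs has bounded degree, the sample size is logarithmic in the number of variables.
- We show that both assumptions are needed, and that covariances are the only linear functions of a covariance matrix for which our splitting principle holds (Proposition 5.1). We also show that the exponent of $1/\varepsilon$ must grow as faithfulness weakens (Proposition 5.2).

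## 2 PRELIMINARIES & RELATED WORK

### 2.1 Graphical Representations

Let $\mathcal D$ be a DAG on a set $V$ of $n$ nodes. Its *moral graph* joins two nodes if they are adjacent or have a common child. The neighbors of $u$ in the moral graph form the *Markov blanket* $\mathrm{mb}(u)$. Nodes $u$ and $v$ are d-separated given $S$ if and only if $S$ separates them in the moral graph of the sub-DAG induced by $\{u,v\}\cup S$ and its ancestors (Lauritzen, 1996).

A *v-structure* is a triple $u\to w\leftarrow v$ with $u,v$ non-adjacent. Two DAGs are *Markov equivalent* if they have the same d-separations. This holds if and only if they have the same adjacencies and v-structures (Verma and Pearl, 1990).

### 2.2 Gaussian Models and Faithfulness

For $\theta=(m,\Sigma)$, let $p_\theta$ and $\varphi_\theta$ be the density and characteristic function of $\mathcal N(m,\Sigma)$. We write $\sigma_{uv|S}$ and $\rho_{uv|S}$ for the covariance and correlation of $X_u$ and $X_v$ given $X_S$ under $p_\theta$. For $L\ge1$, let

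$$\mathcal G(L)=\{(m,\Sigma):\ \|m\|_\infty\le L,\ \ L^{-1}I\preceq\Sigma\preceq LI\}.$$

On this set, all marginal and conditional covariance matrices have eigenvalues in $[1/L,L]$. For a finite signed measure $\nu$ on $\mathcal G(L)$, put $p_\nu=\int p_\theta\,d\nu$ and $\varphi_\nu=\int\varphi_\theta\,d\nu$.

The parameter $\theta$ is *Markov* to $\mathcal D$ if $\rho_{uv|S}=0$ whenever $u$ and $v$ are d-separated given $S$. It is *faithful* if, in addition, all other partial correlations are nonzero. It is *$\lambda$-strongly faithful* if they are at least $\lambda$ in absolute value. Strong faithfulness is the standard assumption for uniformly consistent learning of a single DAG (Zhang and Spirtes, 2003; Kalisch and Bühlmann, 2007). It is restrictive for large graphs (Uhler et al., 2013), and our main results use a weaker local version.

### 2.3 Causal Inference from Mixtures

Spirtes (1994), Saeed et al. (2020) and Strobl (2023) represent the conditional independence relations of a mixture of DAGs graphically. Varıcı et al. (2024a) study the pairs that are non-adjacent in every component but inseparable in the mixture. Varıcı et al. (2024b) use interventions to distinguish these pairs from true edges. These results are nonparametric, whereas ours require Gaussian components.

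For discrete variables, Anandkumar et al. (2012), Gordon et al. (2023) and Mazaheri et al. (2026) use rank and tensor methods. These require a finite number $K$ of components that is small relative to the size of the model. Finite Gaussian mixtures are identifiable (Yakowitz and Spragins, 1968) and are learnable at polynomial rates for fixed $K$ (Belkin and Sinha, 2010; Moitra and Valiant, 2010; Bakshi et al., 2022). However, learning their parameters requires a sample size exponential in $K$ (Moitra and Valiant, 2010). For general mixing measures, identifiability fails (Teicher, 1960). To our knowledge, no earlier result recovers the distribution of the component graphs in this regime, or at a rate uniform in $K$.

The closest work in aim is that of Aragam and Tai (2023). They split a univariate Gaussian location mixture into two groups whose means lie in disjoint intervals, and show that this takes $(1/\varepsilon)^{\Theta(\log\log(1/\varepsilon))}$ samples. Their mixing measure is identifiable. Ours is not, but a gap in a covariance turns out to permit a polynomial rate.

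Our proofs draw on several earlier ideas. Lemma A.2 is a finite-radius form of the classical proof of Carlson's theorem (Titchmarsh, 1939, §5.8). Linear programs have been combined with complex analysis in population recovery (Moitra and Saks, 2013). Learning a single DAG through its Markov blankets is due to Margaritis and Thrun (1999).

## 3 IDENTIFIABILITY OF THE COMPONENT DAGS

In this section, we define the model and prove our main result, Theorem 3.2. We derive it from a statement about general constraint-based procedures.

### 3.1 Mixtures of Gaussian DAGs

Let $J$ be a latent index with values in an arbitrary measurable space. It determines, measurably, a DAG $\mathcal D^{(J)}$ and a parameter $\theta^{(J)}$ that is Markov to it. Given $J$, the observation $X$ has density $p_{\theta^{(J)}}$. If $\mu$ is the law of $\theta^{(J)}$, the *pooled density* is $p=p_\mu$. Hidden confounders that shift the means by bounded amounts can be included in $J$.

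**Definition 3.1 (Regular Mixture).** Let $\lambda>0$. A pair $(\mathcal D,\theta)$ is *locally $\lambda$-faithful* if $\theta$ is Markov to $\mathcal D$ and $|\rho_{uv|S}|\ge\lambda$ whenever

$$v\in\mathrm{mb}(u),\qquad S\subseteq\mathrm{mb}(u)\setminus\{v\},\qquad u,v\text{ are d-connected given }S.$$

A mixture is *$(\lambda,L)$-regular* if, almost surely, $\theta^{(J)}\in\mathcal G(L)$ and $(\mathcal D^{(J)},\theta^{(J)})$ is locally $\lambda$-faithful.

Regularity concerns one component at a time, and it allows correlations to decay along long paths. For instance, let each individual be a standardized Gaussian Markov chain whose consecutive correlations have absolute values in $\{0\}\cup[\frac14,\frac12]$. This population is $(\frac15,3)$-regular for every $n$, and it can contain $2^{n-1}$ equivalence classes.

Regularity does not make $\mu$ identifiable, as the following example shows.

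**Example 1.** Let $Y$ be uniform on the unit sphere of $\mathbb R^3$. For $t>r>0$, let $\mu_{t,r}$ be the law of $(0,\Sigma)$, where

$$\Sigma=\begin{pmatrix}t+rY_1&rY_2\\ rY_2&t-rY_1\end{pmatrix}.$$

For $\xi=(\cos\phi,\sin\phi)$ we have $\xi^\top\Sigma\xi=t+r(Y_1\cos2\phi+Y_2\sin2\phi)$. By Archimedes' theorem, this is uniform on $[t-r,t+r]$ for every $\phi$. Hence $\mu_{t,r}$ has the same pooled characteristic function as the mixture of $\mathcal N(0,sI)$ with $s$ uniform on $[t-r,t+r]$.

Now take $(t,r)=(3,2)$ and add $3$ to every entry of every covariance matrix in both mixtures. This convolves both pooled laws with the same Gaussian, so they remain equal. All correlations are now at least $1/8$, so both mixtures are regular. ∎

For a Markov equivalence class $\mathcal E$, define

$$p^{\mathcal E}(x)=\mathbb E\big[\mathbf 1\{\mathcal D^{(J)}\in\mathcal E\}\,p_{\theta^{(J)}}(x)\big].$$

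Its integral is the *prevalence* of $\mathcal E$, and its normalization is the density of the subpopulation with structure $\mathcal E$. The ratio $p^{\mathcal E}(x)/p(x)$ is the posterior probability that a sample $x$ has this structure.

**Theorem 3.2 (Identifiability and Stability).** *For all $n,\lambda,L$ there are $C,\alpha>0$ such that any two $(\lambda,L)$-regular mixtures on $n$ variables, with pooled densities $p$ and $\tilde p$, satisfy*

$$\sum_{\mathcal E}\|p^{\mathcal E}-\tilde p^{\mathcal E}\|_1\le C\,\|p-\tilde p\|_1^{\alpha}.$$

*In particular, $p=\tilde p$ implies $p^{\mathcal E}=\tilde p^{\mathcal E}$ for every $\mathcal E$.*

Any two regular mixtures are regular for a common pair $(\lambda,L)$, so identifiability does not require these constants to be known.

### 3.2 Covariance Trees and Splitting

**Definition 3.3 (Covariance Tree).** A *query* is a function

$$q(\theta)=\mathrm{Cov}_\theta\big(a^\top X_{V\setminus S},\,b^\top X_{V\setminus S}\mid X_S\big)-c,$$

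where $S\subsetneq V$, $a,b\in\mathbb R^{V\setminus S}$ and $c\in\mathbb R$. A *covariance tree* $\mathcal T$ is a finite binary tree with a query at each internal vertex and an output at each leaf. A parameter $\theta$ descends from the root, moving right if $q(\theta)>0$ and left otherwise, and receives the output $\mathcal T(\theta)$. Its *margin* is the smallest value of $|q(\theta)|$ along its path.

Let $\Theta(\mathcal T,\gamma,L)$ be the set of $\theta\in\mathcal G(L)$ with margin at least $\gamma$. For an output $o$, let $p_\mu^o=\int_{\{\mathcal T(\theta)=o\}}p_\theta\,d\mu$.

If $\sigma_{uv|S}$ is either zero or at least $2\gamma$ in absolute value, the two queries $\sigma_{uv|S}\pm\gamma$ decide which case holds, with margin $\gamma$. We call this pair of queries a *zero test*.

**Theorem 3.4.** *For every covariance tree $\mathcal T$ and all $\gamma>0$, $L\ge1$, there are $C,\alpha>0$ such that all probability measures $\mu,\tilde\mu$ on $\Theta(\mathcal T,\gamma,L)$ satisfy*

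$$\sum_o\|p^o_\mu-p^o_{\tilde\mu}\|_1\le C\|\varphi_\mu-\varphi_{\tilde\mu}\|_\infty^\alpha\le C\|p_\mu-p_{\tilde\mu}\|_1^\alpha .$$

The proof rests on the following lemma, proved in Appendix A. It says that Gaussians on opposite sides of a gap in a conditional covariance cannot cancel each other.

**Lemma 3.5 (Splitting).** *Fix a query $q$, $\gamma>0$ and $L\ge1$. There are $C>0$ and $\alpha\in(0,1]$ such that every signed measure $\nu$ on $\mathcal G(L)$ of total variation at most $2$ has the following properties.*

*(a) $\|p_\nu\|_1\le C\|\varphi_\nu\|_\infty^{1/4}$.*

*(b) If $\nu$ is concentrated on $\{|q|\ge\gamma\}$, its restriction $\nu_+$ to $\{q\ge\gamma\}$ satisfies $\|\varphi_{\nu_+}\|_\infty\le C\|\varphi_\nu\|_\infty^\alpha$.*

To see the idea, take $S=\emptyset$ and $c=0$, and evaluate characteristic functions at the complex frequencies $t(a-ib)$. The Gaussians with $a^\top\Sigma b\ge\gamma$ decay rapidly as $t^2\to i\infty$. Those with $a^\top\Sigma b\le-\gamma$ decay rapidly as $t^2\to-i\infty$. If the two groups cancel, each group decays in both directions, which is impossible for a nonzero entire function of Gaussian growth.

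*Proof of Theorem 3.4.* Put $\nu=\mu-\tilde\mu$ and $\omega=\|\varphi_\nu\|_\infty\le2$. For a vertex $s$ of $\mathcal T$, let $\nu_s$ be the restriction of $\nu$ to the parameters whose path visits $s$. We claim that $\|\varphi_{\nu_s}\|_\infty\le C_s\omega^{\alpha_s}$, with positive constants depending only on $\mathcal T,\gamma,L$.

This holds at the root. Suppose it holds at an internal vertex $s$ with query $q$. By the margin condition, $\nu_s$ is concentrated on $\{|q|\ge\gamma\}$, so Lemma 3.5(b) gives the claim for the right child. The measure at the left child is $\nu_s$ minus the measure at the right child, so the claim holds there too.

Applying Lemma 3.5(a) at each leaf and summing gives the first inequality. The second follows from $\|\varphi_\nu\|_\infty\le\|p_\nu\|_1$. ∎

### 3.3 Recovering the Graphs

It remains to compute the equivalence class by a tree with positive margin. Define the *view* of a DAG at $u$ as $\mathrm{view}_u=(\mathrm{mb}(u),\mathcal S_u)$. Here $\mathcal S_u$ consists of the pairs $(v,S)$ with $v\in\mathrm{mb}(u)$ and $S\subseteq\mathrm{mb}(u)\setminus\{v\}$ such that $u$ and $v$ are d-separated given $S$. The next lemma is proved in Appendix B.

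**Lemma 3.6.**

*(a) The views depend only on the Markov equivalence class. The view at $u$ determines the nodes adjacent to $u$. The views at $u$ and $v$ determine all v-structures $u\to w\leftarrow v$.*

*(b) Let $\gamma=\lambda/(2L^2)$. For $U\subseteq W\subseteq V$ there is a covariance tree $\mathcal T_{W,U}$ on the variables $W$, depending only on $W,U,\gamma$, with the following property. Suppose $(\mathcal D,\theta)$ is locally $\lambda$-faithful, $\theta\in\mathcal G(L)$, and $\mathrm{mb}(u)\subseteq W$ for all $u\in U$. Then the marginal of $\theta$ on $W$ has margin at least $\gamma$ and output $(\mathrm{view}_u)_{u\in U}$.*

*Proof of Theorem 3.2.* By Lemma 3.6(a), the family of all views determines the equivalence class. Relabel each leaf of $\mathcal T_{V,V}$ by the class with those views, using an arbitrary class if there is none. By Lemma 3.6(b), this tree almost surely outputs the class of $\mathcal D^{(J)}$ with margin at least $\gamma$. Theorem 3.4 now applies. ∎

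Other trees give other conclusions. Suppose each component is strongly faithful to its own maximal ancestral graph, so that it may have its own Gaussian latent variables. Running all zero tests then identifies the population distribution of the equivalence classes that FCI would output. With known noise variances, we obtain the DAGs themselves and need no faithfulness.

**Corollary 3.7.** *Suppose each component lies in $\mathcal G(L)$ and is a linear structural equation model on a DAG, with independent Gaussian noise of unit variance and with edge weights of absolute value at least $\lambda$. Then the conclusion of Theorem 3.2 holds with individual DAGs in place of equivalence classes.*

The proof is in Appendix B. This covers the simulation model of Saeed et al. (2020), even if the causal order and the edge weights are allowed to change from sample to sample.

## 4 LEARNING FROM MIXTURE DATA

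We now turn stability into algorithms. Throughout, $\varepsilon,\delta\in(0,\frac12)$, the samples are independent, and the algorithms are given the fixed constants in each statement.

The basic estimator fits weights on a grid of Gaussians to the empirical characteristic function by linear programming. The fitted measure need not be close to $\mu$. By Theorem 3.4, it nevertheless has nearly the same subpopulations.

**Lemma 4.1.** *Fix $\mathcal T,\gamma,L$. There are a constant $C$ and an algorithm that takes $N\ge\varepsilon^{-C}\log(1/\delta)$ samples, runs in time polynomial in $N$, and returns a finitely supported probability measure $\hat\mu$ with the following property. If $\mu$ is concentrated on $\Theta(\mathcal T,\gamma,L)$ and the sampling law is within $\varepsilon^C$ of $p_\mu$ in total variation, then with probability at least $1-\delta$,*

$$\sum_o\|p^o_{\hat\mu}-p^o_\mu\|_1\le\varepsilon .$$

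The proof is in Appendix C. In particular, a fraction $\varepsilon^C$ of the population may violate the assumptions arbitrarily.

For fixed $n$, the lemma also solves the problem of clustering by causal structure. Use the tree from the proof of Theorem 3.2, and assign $x$ to the class $\mathcal E$ that maximizes $p^{\mathcal E}_{\hat\mu}(x)$. The error of this rule exceeds the Bayes error by at most $\sum_{\mathcal E}\|p^{\mathcal E}_{\hat\mu}-p^{\mathcal E}\|_1\le\varepsilon$.

For large $n$, the population can contain exponentially many classes, so we estimate the marginals of their distribution. For $U\subseteq V$, let $h_U$ be the law of $(\mathrm{view}_u)_{u\in U}$ for the random DAG $\mathcal D^{(J)}$. By Lemma 3.6(a), the laws with $|U|\le2$ give the prevalence of every adjacency and v-structure.

**Theorem 4.2 (High-Dimensional Learning).** *Fix $r,d,\lambda,L$. There is a constant $C$ such that, in each of the following cases, an algorithm running in time $(nN)^C$ on $N$ samples from a $(\lambda,L)$-regular mixture returns estimates satisfying*

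$$\max_{|U|\le r}\|\hat h_U-h_U\|_1\le\varepsilon$$

*with probability at least $1-\delta$.*

*(a) Some unknown graph of maximum degree at most $d$ almost surely contains the moral graph of $\mathcal D^{(J)}$, and $N\ge\varepsilon^{-C}\log(n/\delta)$.*

*(b) Almost surely, the moral graph of $\mathcal D^{(J)}$ has maximum degree at most $d$, and $|\rho_{uv|S}|\ge\lambda$ for all $u,v$ that are d-connected given a set $S$ with $|S|\le d$. Moreover, $N\ge(n/\varepsilon)^C\log(1/\delta)$.*

Case (b) makes a stronger faithfulness assumption but allows the union of the graphs to be complete. It is proved in Appendix D. For case (a), we must find a set containing the relevant Markov blankets. Algorithm 1 does this by comparing estimates on nested sets, in the manner of Lepski (1991).

> **Algorithm 1: Estimation of $h_U$**
>
> **Input:** the samples and a set $U$ with $|U|\le r$. Put $t=r(d+1)$.
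>
> **(1)** For each $W\supseteq U$ with $|W|\le2t$, apply Lemma 4.1 to $X_W$ and $\mathcal T_{W,U}$ with accuracy $\varepsilon/3$. Let $\hat h_{W,U}$ be the law of the output of the tree under the fitted measure.
>
> **(2)** Call a set $T\supseteq U$ with $|T|\le t$ *stable* if $\|\hat h_{W,U}-\hat h_{T,U}\|_1\le2\varepsilon/3$ for all $W\supseteq T$ with $|W|\le2t$.
>
> **(3)** Return $\hat h_{T,U}$ for any stable $T$. If there is none, report failure.

*Proof of Theorem 4.2(a).* Let $U^+$ consist of $U$ and its neighbors in the unknown graph, so $|U^+|\le t$. If $W\supseteq U^+$, Lemma 3.6(b) shows that the marginal mixture on $W$ satisfies the hypothesis of Lemma 4.1, and that its output law is $h_U$.

There are at most $(n+1)^{r+2t}$ pairs $(W,U)$. Up to relabeling, they involve a bounded number of trees, so one constant in Lemma 4.1 serves for all of them. By a union bound, with probability at least $1-\delta$,

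$$\|\hat h_{W,U}-h_U\|_1\le\varepsilon/3\qquad\text{whenever }|U|\le r,\ W\supseteq U^+,\ |W|\le2t.$$

On this event $U^+$ is stable, so the algorithm does not fail. If $T$ is any stable set, comparison with $W=T\cup U^+$ gives $\|\hat h_{T,U}-h_U\|_1\le\varepsilon$. The running time follows from the number of pairs and Lemma 4.1. ∎

Thus a pair that is adjacent in no component receives estimated prevalence at most $\varepsilon$, even when both of its mechanisms vary. An adjacency shared by all components receives at least $1-\varepsilon$.

If there are few structural subtypes, the views can be assembled into whole graphs. The parameters may still vary continuously within each subtype.

**Corollary 4.3.** *In either case of Theorem 4.2, suppose that at most $r$ equivalence classes occur, each with prevalence at least $3\varepsilon$. Then, with probability at least $1-\delta$, all of them can be recovered exactly in polynomial time, and their prevalences to within $\varepsilon$.*

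*Proof.* Thresholding $\hat h_U$ at $3\varepsilon/2$ gives the support of $h_U$ for all $|U|\le r$. Start from $U=\emptyset$, and add a node whenever this increases the size of the support. This size is always at least $|U|+1$ and at most $r$, so the process stops with $|U|\le r-1$. Then, for every $u$, each point in the support of $h_U$ has a unique extension to the support of $h_{U\cup\{u\}}$. Each point therefore determines all views, and hence one class. Its mass under $h_U$ is the prevalence of that class. ∎

## 5 LIMITS OF RECOVERY

We first show that Theorem 3.2 fails if either part of regularity is removed.

**Example 2 (Faithfulness Is Not Enough).** In the mixture $\mu_{3,2}$ of Example 1, almost every component lies in $\mathcal G(5)$ and is faithful to $1\to2$. The same pooled law arises from components $\mathcal N(0,sI)$ in $\mathcal G(5)$, all faithful to the empty graph. The edge has prevalence one in the first population and zero in the second. ∎

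**Example 3 (Unbounded Means).** Mixing $\mathcal N((Z,Z),I)$ over $Z\sim\mathcal N(0,1)$ gives a single Gaussian with correlation $1/2$. Again, prevalences zero and one give the same data. ∎

For a single DAG, strong faithfulness is used only to obtain uniform consistency. Example 2 shows that, for general mixtures, a gap is needed for identifiability itself.

Not every gap helps, however. Call a symmetric matrix $H$ *splitting* if, for all $c\in\mathbb R$, $\gamma>0$ and $L\ge1$, any two probability measures on $\{\theta\in\mathcal G(L):|\mathrm{tr}(H\Sigma)-c|\ge\gamma\}$ with the same pooled density give the same mass to $\{\mathrm{tr}(H\Sigma)>c\}$.

**Proposition 5.1.** *A symmetric matrix $H$ is splitting if and only if there are vectors $a,b$ such that $\mathrm{tr}(H\Sigma)=a^\top\Sigma b$ for all symmetric $\Sigma$.*

*Proof.* Sufficiency follows from Theorem 3.4 with a single query.

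If $H$ has at most one positive and at most one negative eigenvalue, write $H=gg^\top-hh^\top$ and take $a=g+h$, $b=g-h$. Otherwise, after replacing $H$ by $-H$ if needed, there is an $n\times2$ matrix $P$ with $P^\top HP=I_2$. We show that $H$ is then not splitting.

By Example 1, the measures $\mu_{3,2}$ and $\frac12(\mu_{2,1}+\mu_{4,1})$ have the same pooled law. Apply the map $X\mapsto PX+Z$, with $Z\sim\mathcal N(0,I_n)$ independent of $X$. The pooled laws remain equal. A component of $\mu_{t,r}$ now has covariance $I+P\Sigma P^\top$, at which the statistic equals $\mathrm{tr}H+2t$. For $c=\mathrm{tr}H+5$ and $\gamma=1$, the two masses are $1$ and $1/2$. ∎

Finally, the exponent of $1/\varepsilon$ in Section 4 cannot be an absolute constant, even for two variables. The proof is in Appendix E.

**Proposition 5.2.** *Let $0<\lambda\le1/4$ and $0<\varepsilon<1/2$. Suppose an estimator based on $N\ge1$ samples is within $\varepsilon$ of the edge prevalence with probability at least $2/3$, for every $(\lambda,2)$-regular mixture on two variables. Then*

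$$N\ge\tfrac13\,(2\varepsilon)^{-1/(6\sqrt\lambda)}.$$

## 6 DISCUSSION

We showed that one unlabeled sample per individual suffices to learn the distribution of causal structures in a regular population of Gaussian DAG models. The number of components plays no role in the identifiability theorem or in the cost of estimating prevalences. This is possible because the components can be grouped by the answers to covariance queries without being individually identified.

The results have two main limitations. The proof of the splitting lemma uses the Gaussian form of the components. Also, the exponents it gives deteriorate quickly with the degree, $L$ and $1/\lambda$, so the algorithms establish polynomial complexity but are not practical as stated. Proposition 5.2 shows that some deterioration is unavoidable. We do not know the optimal exponents, or whether Theorem 4.2(b) holds under local faithfulness alone.

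## APPENDIX

## A Proof of Lemma 3.5

Constants in this section depend only on $n,L,\gamma$ and the query $(S,a,b,c)$. Signed measures on $\mathcal G(L)$ denoted by $\nu$ or $\nu_\pm$ have total variation at most $2$. For vectors, $|\cdot|$ is the maximum norm. For functions, $\|\cdot\|_\infty$ is the supremum over real arguments.

### A.1 A partial Fourier transform

Let $\bar S=V\setminus S$, and let $\Sigma_{\bar S|S}$ be the conditional covariance matrix. For $\zeta=(x,\xi)\in\mathbb R^S\times\mathbb R^{\bar S}$, define

$$F_\theta(\zeta)=\int p_\theta(x,y)e^{i\xi^\top y}\,dy=p_{\theta,S}(x)\exp\Big(i\xi^\top\mathbb E_\theta[X_{\bar S}\mid X_S=x]-\tfrac12\xi^\top\Sigma_{\bar S|S}\,\xi\Big),$$

where $p_{\theta,S}$ is the marginal density of $X_S$. Since the conditional mean is affine in $x$,

$$F_\theta(\zeta)=w_\theta\exp\big(\ell_\theta(\zeta)+Q_\theta(\zeta)\big),\qquad Q_\theta(0,\xi)=-\tfrac12\xi^\top\Sigma_{\bar S|S}\,\xi. \tag{1}$$

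Here $w_\theta>0$, $\ell_\theta$ is a complex linear form, and $Q_\theta$ is a complex quadratic form. All coefficients are continuous in $\theta$, and hence bounded on $\mathcal G(L)$. Thus $F_\nu=\int F_\theta\,d\nu$ extends to an entire function, and there is a constant $A\ge1$ such that

$$|F_\nu(\zeta)|\le e^{A(1+|\zeta|^2)}\qquad(\zeta\in\mathbb C^n), \tag{2}$$

$$\max\{|F_\nu(\zeta)|,|p_\nu(\zeta)|\}\le Ae^{-|\zeta|^2/A}\qquad(\zeta\in\mathbb R^n). \tag{3}$$

A function $f$ bounded as in (3) satisfies $|f(\zeta)|\le\|f\|_\infty^{1/2}(Ae^{-|\zeta|^2/A})^{1/2}$. Inserting this bound in the definition of $F_\nu$, in the Fourier inversion formula, and in $\int|p_\nu|$ gives

$$\|F_\nu\|_\infty\le C\|p_\nu\|_\infty^{1/2},\qquad\|p_\nu\|_\infty\le C\|F_\nu\|_\infty^{1/2},\qquad\|p_\nu\|_1\le C\|p_\nu\|_\infty^{1/2}. \tag{4}$$

These inequalities also hold with $S=\emptyset$, in which case $F_\nu=\varphi_\nu$. This proves part (a). It also shows that each of $\|F_\nu\|_\infty$ and $\|\varphi_\nu\|_\infty$ is at most a constant times the fourth root of the other. For part (b), it therefore suffices to prove that, for some $C,\alpha'>0$,

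$$\|F_{\nu_+}\|_\infty\le C\|F_\nu\|_\infty^{\alpha'}. \tag{5}$$

### A.2 Two analytic lemmas

We use the following consequence of the two-constants theorem (Ransford, 1995, §4.3). Let $I$ be a nondegenerate closed segment in the disc $\{|z|\le R_0\}$. There is $\beta_I\in(0,1]$ such that every holomorphic $g$ with $|g|\le1$ on $\{|z|<2R_0\}$ satisfies

$$\sup_{|z|\le R_0}|g(z)|\le\Big(\sup_I|g|\Big)^{\beta_I}. \tag{6}$$

One may take for $\beta_I$ the minimum, over the smaller disc, of the harmonic measure of $I$ in the larger disc slit along $I$, extended by $1$ on $I$.

**Lemma A.1 (Propagation).** *Let $\mathcal C=\zeta_0+[-r,r]^n$, with $\zeta_0\in\mathbb C^n$ and $r>0$, and let $R_0>0$. There are $A',\beta>0$, depending only on $A,\mathcal C,R_0$, such that for all $\nu$ and all $t>0$,*

$$\sup_{\zeta\in\mathbb C^n,\ |\zeta|\le R_0}|F_\nu(t\zeta)|\le e^{A'(1+t^2)}\Big(\sup_{\zeta\in\mathcal C}|F_\nu(t\zeta)|\Big)^\beta .$$

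*Proof.* Enlarge $R_0$ so that $\mathcal C\subseteq\{|\zeta|\le R_0\}$, and put $A'=A(1+4R_0^2)$. By (2), the function $G(\zeta)=e^{-A'(1+t^2)}F_\nu(t\zeta)$ is bounded by $1$ on $\{|\zeta|\le2R_0\}$. The cube $\mathcal C$ is a product of segments $I_1,\dots,I_n$. Applying (6) in one coordinate at a time gives $\sup_{|\zeta|\le R_0}|G|\le(\sup_{\mathcal C}|G|)^\beta$, with $\beta=\prod_j\beta_{I_j}$. Since $|G(\zeta)|\le|F_\nu(t\zeta)|$, the claim follows. ∎

**Lemma A.2 (No Cancellation).** *Let $M,\kappa,R>0$, and let*

$$f_\pm(t)=\int\exp\big(t\,\ell(\theta)+t^2z(\theta)\big)\,d\pi_\pm(\theta),$$

*where $\pi_\pm$ are signed measures of total variation at most $M$. Suppose that $|\ell|,|z|\le M$, and that $\pi_\pm$ is concentrated on $\{\pm\,\mathrm{Im}\,z\ge\kappa\}$. If $|f_+(t)+f_-(t)|\le e^{-\kappa R^2}$ for all complex $t$ with $|t|\le R$, then for real $0<t\le R$,*

$$|f_+(t)|\le C_0\exp\Big(t^2\Big(M+\frac\kappa2-\frac{2\kappa}\pi\log\frac Rt\Big)\Big),\qquad C_0=(M+1)e^{M^2/(2\kappa)}.$$

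*Proof.* Consider $g(s)=f_+(\sqrt s)$ on the half-disc $\{s=x+iy:\ x\ge0,\ |s|\le R^2\}$, using principal branches throughout. We have $\mathrm{Re}(sz)=x\,\mathrm{Re}\,z-y\,\mathrm{Im}\,z$. Hence, for $y\ge0$,

$$|f_+(\sqrt s)|\le M\exp\big(M|s|^{1/2}+Mx-\kappa|y|\big).$$

For $y\le0$, the same bound holds for $f_-(\sqrt s)$, and also $|f_+(\sqrt s)+f_-(\sqrt s)|\le e^{-\kappa R^2}\le e^{-\kappa|y|}$. Thus the displayed bound holds for $g$ on the whole half-disc, with leading factor $M+1$.

Now use $M|s|^{1/2}\le M^2/(2\kappa)+\kappa(x+|y|)/2$. With $B=M+\kappa/2$, we obtain

$$|g(s)|\le C_0\exp(Bx-\kappa|y|/2).$$

Define

$$\Phi(s)=g(s)\exp\Big(-Bs-\frac\kappa\pi\,s\log\frac s{R^2}\Big).$$

This function is holomorphic in the interior of the half-disc and continuous on its closure. Moreover,

$$\mathrm{Re}\Big(s\log\frac s{R^2}\Big)=x\log\frac{|s|}{R^2}-y\arg s .$$

The first term vanishes on the boundary, where either $x=0$ or $|s|=R^2$. Since $y\arg s\le\pi|y|/2$, we get $|\Phi|\le C_0$ on the boundary. By the maximum principle, $|\Phi(t^2)|\le C_0$, which is the claim. ∎

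### A.3 Proof of (5)

Let $\nu_-=\nu-\nu_+$ and $\zeta_0=(0,a-ib)$. By (1),

$$\mathrm{Im}\,Q_\theta(\zeta_0)-c=a^\top\Sigma_{\bar S|S}\,b-c=q(\theta).$$

Choose a cube $\mathcal C=\zeta_0+[-r,r]^n$ on which $|Q_\theta(\zeta)-Q_\theta(\zeta_0)|\le\gamma/2$ for all $\theta\in\mathcal G(L)$. For $\zeta\in\mathcal C$, put

$$f_\pm(t)=e^{-ict^2}F_{\nu_\pm}(t\zeta)=\int\exp\big(t\,\ell_\theta(\zeta)+t^2(Q_\theta(\zeta)-ic)\big)\,w_\theta\,d\nu_\pm(\theta).$$

These functions have the form required by Lemma A.2, with $\kappa=\gamma/2$ and a constant $M$ independent of $\zeta$ and $\nu$. Let $\omega$ be any positive number with $\omega\ge\|F_\nu\|_\infty$.

*Step 1: the sum is small at complex frequencies.* Apply Lemma A.1 to the real cube $[-1,1]^n$, with $R_0=\max_{\mathcal C}|\zeta|$, and call its constants $A_1,\beta_1$. For $R\ge1$, $\zeta\in\mathcal C$ and complex $t$ with $|t|\le R$, the lemma at scale $R$ gives

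$$|f_+(t)+f_-(t)|\le e^{(|c|+2A_1)R^2}\omega^{\beta_1}.$$

Set

$$R^2=\frac{\beta_1\log(1/\omega)}{|c|+2A_1+\kappa}.$$

If this quantity is less than $1$, then $\omega$ is bounded below by a positive constant. In that case (3) gives $\|F_{\nu_+}\|_\infty\le C\omega^{\alpha'}$ for any fixed $\alpha'$ and a suitable $C$. We may therefore assume $R\ge1$, and then $|f_+(t)+f_-(t)|\le e^{-\kappa R^2}$ for $|t|\le R$.

*Step 2: one part is small on a complex cube.* Let $t=\eta R$, where $\eta\in(0,1)$ is chosen below. Since $t$ is real, $|e^{-ict^2}|=1$, and Lemma A.2 yields

$$\sup_{\zeta\in\mathcal C}|F_{\nu_+}(t\zeta)|\le C_0e^{-\Gamma t^2},\qquad\Gamma=\frac{2\kappa}\pi\log\frac1\eta-M-\frac\kappa2 .$$

*Step 3: return to real arguments.* Apply Lemma A.1 to $\nu_+$ and the cube $\mathcal C$, with $R_0=1$. Its constants $A_2,\beta_2$ do not depend on $\eta$. Fix $\eta$ so small that $\beta_2\Gamma\ge A_2+1$. Then

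$$\sup_{|\zeta|\le t}|F_{\nu_+}(\zeta)|\le e^{A_2}C_0^{\beta_2}e^{-t^2}.$$

For real $\zeta$ with $|\zeta|>t$, (3) gives $|F_{\nu_+}(\zeta)|\le Ae^{-t^2/A}$. Therefore

$$\|F_{\nu_+}\|_\infty\le Ce^{-t^2/A}=C\omega^{\alpha'},\qquad\alpha'=\frac{\eta^2\beta_1}{A(|c|+2A_1+\kappa)}.$$

Letting $\omega$ decrease to $\|F_\nu\|_\infty$ proves (5), and with it Lemma 3.5. ∎

## B Proofs of Lemma 3.6 and Corollary 3.7

*Proof of Lemma 3.6(a).* We have $v\in\mathrm{mb}(u)$ exactly when $u$ and $v$ are d-connected given $V\setminus\{u,v\}$. Hence the views depend only on the d-separations.

Let $v\in\mathrm{mb}(u)$ be non-adjacent to $u$, and let $A$ consist of $u,v$ and their ancestors. By acyclicity, $A$ contains no common child of $u$ and $v$. So $u$ and $v$ are non-adjacent in the moral graph of the sub-DAG on $A$. All neighbors of $u$ in that graph lie in $S=(\mathrm{mb}(u)\cap A)\setminus\{v\}$, and hence $(v,S)\in\mathcal S_u$. Adjacent nodes are never d-separated. The nodes adjacent to $u$ are therefore exactly those $v\in\mathrm{mb}(u)$ for which $\mathcal S_u$ contains no pair $(v,S)$.

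Now let $w$ be adjacent to two non-adjacent nodes $u$ and $v$. If $v\notin\mathrm{mb}(u)$, then $w$ is not their common child. Otherwise, take $(v,S)\in\mathcal S_u$. Since $S$ blocks the path $u,w,v$, the node $w$ is a collider on it exactly when $w\notin S$. ∎

*Proof of Lemma 3.6(b).* For each $u\in U$, the tree first runs zero tests on $\sigma_{uv|W\setminus\{u,v\}}$ for all $v\in W\setminus\{u\}$. Let $B_u$ be the set of $v$ for which this covariance is declared nonzero. The tree then runs zero tests on $\sigma_{uv|S}$ for all $v\in B_u$ and $S\subseteq B_u\setminus\{v\}$. It outputs $B_u$ and the pairs $(v,S)$ declared zero.

Let $\beta_v$ be the coefficient of $X_v$ in the regression of $X_u$ on all other variables. By the Markov property, $\beta_v=0$ outside $\mathrm{mb}(u)$. The coefficients are therefore unchanged if we regress on any set containing $\mathrm{mb}(u)$. For $v\in\mathrm{mb}(u)$ and $S=\mathrm{mb}(u)\setminus\{v\}$, the nodes $u$ and $v$ are d-connected given $S$, through an edge or a common child. Hence

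$$|\beta_v|=|\rho_{uv|S}|\,(\sigma_{uu|S}/\sigma_{vv|S})^{1/2}\ge\lambda/L .$$

For any $W\supseteq\{u\}\cup\mathrm{mb}(u)$ and $v\in W\setminus\{u\}$,

$$\sigma_{uv|W\setminus\{u,v\}}=\beta_v\,\sigma_{vv|W\setminus\{u,v\}}. \tag{7}$$

This is zero for $v\notin\mathrm{mb}(u)$, and at least $\lambda/L^2=2\gamma$ in absolute value otherwise. So the first stage has margin at least $\gamma$ and finds $B_u=\mathrm{mb}(u)$.

In the second stage, each covariance is zero under d-separation. Otherwise, local faithfulness makes it at least $\lambda/L\ge2\gamma$ in absolute value. ∎

*Proof of Corollary 3.7.* We express the ordering procedure of Chen et al. (2019) as a covariance tree. Let $B_{vu}$ be the weight of $u\to v$. Suppose $S$ contains the parents of all its members, and let $v\notin S$. The noise of $v$ is independent of $(X_S,X_{\mathrm{pa}(v)})$, so

$$\sigma_{vv|S}=1+\mathrm{Var}\Big(\sum_{u\notin S}B_{vu}X_u\ \Big|\ X_S\Big).$$

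This equals $1$ if $\mathrm{pa}(v)\subseteq S$, and is at least $1+\lambda^2/L$ otherwise. Queries with threshold $1+\lambda^2/(2L)$ therefore find a node $v\notin S$ with $\mathrm{pa}(v)\subseteq S$.

For this node and $u\in S$, we have $\sigma_{uv|S\setminus\{u\}}=B_{vu}\,\sigma_{uu|S\setminus\{u\}}$. This is either zero or at least $\lambda/L$ in absolute value, so zero tests find $\mathrm{pa}(v)$. Starting from $S=\emptyset$ and repeatedly adding such a node recovers the DAG, with margin at least $\min(\lambda,\lambda^2)/(2L)$. Theorem 3.4 applies. ∎

## C Proof of Lemma 4.1

Implied constants depend only on $\mathcal T,\gamma,L$ and the number of variables of the tree. We may assume $\Theta(\mathcal T,\gamma,L)$ is nonempty. Let $\tau>0$ be small.

Let $G$ be the set of parameters in $\Theta(\mathcal T,\gamma/2,2L)$ whose entries are integer multiples of $\tau$. The queries are Lipschitz on $\mathcal G(2L)$. Hence, for small $\tau$, rounding any point of $\Theta(\mathcal T,\gamma,L)$ gives a point of $G$. Let $\Xi$ be the set of frequencies with $\|\xi\|_\infty\le1/\tau$ whose entries are integer multiples of $\tau$. Both sets have size $\tau^{-O(1)}$.

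Let $\hat\varphi$ be the empirical characteristic function. Choose a probability measure $\hat\mu$ on $G$ that minimizes

$$\max_{\xi\in\Xi}\ \max\big\{|\mathrm{Re}(\varphi_{\hat\mu}-\hat\varphi)(\xi)|,\ |\mathrm{Im}(\varphi_{\hat\mu}-\hat\varphi)(\xi)|\big\}.$$

This is a linear program of size $\tau^{-O(1)}$. Rounding its coefficients to precision $\tau$ changes the objective by $O(\tau)$.

Suppose the sampling law is within $\tau$ of $p_\mu$ in total variation. By Hoeffding's inequality, $|\hat\varphi-\varphi_\mu|=O(\tau)$ on $\Xi$, with probability at least $1-4|\Xi|e^{-N\tau^2/2}$. We work on this event.

On $\mathcal G(2L)$ we have $|\varphi_\theta(\xi)|\le e^{-\|\xi\|_2^2/(4L)}$, and $\varphi_\theta(\xi)$ is uniformly Lipschitz in $(\theta,\xi)$. Rounding $\mu$ to $G$ thus gives a measure with objective $O(\tau)$. It follows that $|\varphi_{\hat\mu}-\varphi_\mu|=O(\tau)$ on $\Xi$. The Lipschitz bound extends this estimate to $\|\xi\|_\infty\le1/\tau$, and the Gaussian decay extends it to all $\xi$.

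Theorem 3.4, applied with $\gamma/2$ and $2L$, bounds the error by $O(\tau^\alpha)$. Take $\tau=\varepsilon^{C'}$ with $C'$ sufficiently large, and then take $C$ sufficiently large in terms of $C'$. ∎

## D Proof of Theorem 4.2(b)

For $u\notin B$ and $|B|\le d$, let

$$\Delta(u,B)=\{w\notin B\cup\{u\}:\ \sigma_{uw|B}\ne0\}.$$

Almost surely, each nonzero $\sigma_{uw|B}$ is at least $\lambda/L$ in absolute value. Also $\sum_w\sigma_{uw|B}^2\le L^2$, because the conditional covariance matrix has operator norm at most $L$. Hence $|\Delta(u,B)|\le k:=\lfloor L^4/\lambda^2\rfloor$, and inclusion–exclusion gives

$$\mathbf 1\{\Delta(u,B)=\emptyset\}=\sum_{\substack{Z\subseteq V\setminus(B\cup\{u\})\\ |Z|\le k}}(-1)^{|Z|}\,\mathbf 1\{Z\subseteq\Delta(u,B)\}. \tag{8}$$

The set $\Delta(u,B)$ is empty exactly when the regression coefficients of $X_u$ on all other variables vanish outside $B$. By Appendix B, this means $\mathrm{mb}(u)\subseteq B$. Together with (7), this shows that $\mathrm{view}_u=(B,\mathcal S)$ if and only if:

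1. $\Delta(u,B)=\emptyset$;
2. $\sigma_{uv|B\setminus\{v\}}\ne0$ for every $v\in B$;
3. $\mathcal S$ is the set of pairs $(v,S)$ with $v\in B$, $S\subseteq B\setminus\{v\}$ and $\sigma_{uv|S}=0$.

Multiply the indicators of these conditions over $u\in U$, expand by (8), and take expectations. This expresses each entry of $h_U$ as a signed sum of probabilities of events. Each event involves at most $r(1+d+k)$ variables. It is decided by zero tests with conditioning sets of size at most $d$, and these tests have margin $\lambda/(2L)$ almost surely. Up to relabeling, only a bounded number of trees occur.

The total number of terms, over all $U$ and all entries of $h_U$, is $P=O\big((n+1)^{r(1+d+k)}\big)$. Estimate each term by Lemma 4.1, with accuracy $\varepsilon/P$ and failure probability $\delta/P$. A union bound and the triangle inequality give the stated accuracy, with the stated sample size and running time. ∎

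## E Proof of Proposition 5.2

We use Chebyshev moment matching, as in support-size estimation (Wu and Yang, 2019). Consider centered components with unit variances and correlation $\rho\in\{0\}\cup[\lambda,\frac12]$. Every mixture of these is $(\lambda,2)$-regular.

Let $k$ be the largest integer strictly below $\log(1/(2\varepsilon))/(4\sqrt\lambda)$. Since $(\log2)/4>1/6$, it suffices to show $N\ge2^{k+1}/3$. This is trivial for $k=0$, so assume $k\ge1$.

Let $x_0,\dots,x_k$ be the extremal points of the Chebyshev polynomial $T_k$, mapped affinely from $[-1,1]$ onto $[\lambda,\frac12]$. Let $l_0,\dots,l_k$ be the associated Lagrange basis. The signed measure

$$\nu=\delta_0-\sum_jl_j(0)\,\delta_{x_j}$$

annihilates all polynomials of degree at most $k$. The numbers $l_j(0)$ alternate in sign, as do the extremal values of $T_k$. Interpolating $T_k$ therefore gives

$$\Lambda:=\sum_j|l_j(0)|=T_k\Big(\frac{1+2\lambda}{1-2\lambda}\Big)\le T_k\big(\cosh(4\sqrt\lambda)\big)\le e^{4k\sqrt\lambda},$$

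where we used $(1+2\lambda)/(1-2\lambda)\le1+8\lambda\le\cosh(4\sqrt\lambda)$.

The positive and negative parts of $\nu$ each have mass $(1+\Lambda)/2$. Normalize them to probability measures $\mu$ and $\tilde\mu$. Their edge prevalences differ by

$$\frac2{1+\Lambda}\ge e^{-4k\sqrt\lambda}>2\varepsilon .$$

Their first $k$ moments agree, and their $j$-th moments differ by at most $2^{-j}$.

Mehler's formula states that $p_\rho(x,y)=p_0(x,y)\sum_{j\ge0}\rho^jH_j(x)H_j(y)$, where the $H_j$ are the Hermite polynomials orthonormal under $\mathcal N(0,1)$. By the Cauchy–Schwarz inequality,

$$\|p_\mu-p_{\tilde\mu}\|_1\le\Big(\sum_{j>k}4^{-j}\Big)^{1/2}\le2^{-k}.$$

The laws of $N$ samples from the two mixtures are thus within $N2^{-k-1}$ in total variation. The assumed estimator forces this distance to be at least $1/3$. Hence $N\ge2^{k+1}/3$. ∎
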